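\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\bias}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rank}{rank}

\title{A Short Analysis of Stochastic Weak-Proximal Algorithms\\ for Low-rank and Nonsmooth Matrix Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

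\begin{abstract}
Garber and Kaplan combined variance reduction with a \textit{weak proximal oracle} to minimize a stochastic, strongly convex, composite objective. Their main theorem states that the resulting method has nearly optimal sample complexity and calls the oracle only $O(\log(1/\varepsilon))$ times. In low-rank matrix problems each call is one thin SVD.

We give a self-contained proof of this theorem, for the same algorithm and under the same assumptions, in little more than a page. With a suitable step-size, a weak proximal step obeys a \textit{deterministic} inequality that is valid for every gradient error. One induction then keeps all iterates below a single geometric sequence, so no recursion has to be solved, either within an epoch or across epochs. The finite-sum and smoothed variants follow from the same statement. The proof never needs the gradient estimator to be unbiased, and so it also avoids an incorrect step in the original argument.
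\end{abstract}

\section{Introduction}

This paper concerns composite problems of the form
\begin{equation}\label{eq:model}
\min_{\X\in\mathbb{V}} f(\X):=G(\X)+R(\X)+h(\X),
\end{equation}
where $\mathbb{V}$ is a finite-dimensional Euclidean space. The example to keep in mind is the estimation of a matrix that is both sparse and of low rank. There $G$ is an expected loss, $R$ is a smoothed $\ell_1$ penalty, and $h$ is the indicator of a nuclear-norm ball. An exact proximal step for $h$ generally costs a full SVD. A \textit{weak} proximal step only has to do as well on the proximal subproblem as the optimal solution $\X^*$ does, and an SVD of rank $\rank(\X^*)$ suffices for this \cite{AHHL17,GKS18}.

Garber and Kaplan \cite{GK19} drive such steps with the SVRG gradient estimator \cite{JZ13}, using sampled snapshot gradients in the manner of \cite{FGKS15}. Their main theorem (Theorem \ref{thm:stoch} below) gives a sample complexity whose leading term does not involve the large smoothness parameter of $R$, together with a logarithmic number of SVD computations. More recently, Garber \cite{G26} showed that the linear dependence of the number of weak proximal steps on the condition number is essentially unavoidable. To our knowledge, the argument of \cite{GK19} remains the only proof of the theorem. It derives a recursion for the inner loop, solves it to obtain a second recursion for the outer loop, and treats the latter by induction. Its first lemma also overlooks the bias of the estimator (see Section \ref{sec:bias}).\footnote{All references to statements and proofs in \cite{GK19} are to the arXiv version of September 2018.} This raises the following question.

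\medskip
\noindent\textit{Can the complexity bounds of \cite{GK19} be proved without any cancellation of the gradient noise in the descent step, and without separate analyses of the two loops?}
\medskip

We show that they can. We work under the hypotheses of \cite{GK19}, where $L$-smooth means having an $L$-Lipschitz gradient.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item $G=\E_{g\sim\mD}[g]$ for a distribution $\mD$ over $\beta_G$-smooth functions, from which independent samples can be drawn. For all $\X\in\dom h$ we have $\E\|\nabla g(\X)-\nabla G(\X)\|^2\le\sigma^2$.
\item $R$ is convex and $\beta_R$-smooth.
\item $\phi:=G+R$ is $\alpha$-strongly convex, with $\alpha>0$.
\item $h:\mathbb{V}\to(-\infty,\infty]$ is proper, closed and convex.
\end{itemize}
\end{assumption}

Thus $\nabla G=\E[\nabla g]$, and $\phi$ is $\beta$-smooth with $\beta:=\beta_G+\beta_R\ge\alpha$. The sampled functions need not be convex, and $\dom h$ need not be bounded. Table \ref{table} compares our proof with the original one.

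\begin{table}[htb]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{0.17\textwidth}|p{0.37\textwidth}|p{0.33\textwidth}|}\hline
Step & Proof in \cite{GK19} & This work\\ \hline
One iteration & holds in expectation, and needs an unbiased estimator & deterministic, and allows any gradient error\\ \hline
Gradient error & split twice, passing through the gradients at $\X^*$ & mean plus variance\\ \hline
Convergence & inner recursion, geometric series, outer recursion, induction & one induction\\ \hline
Finite sums & convergence proof repeated & special case\\ \hline
\end{tabular}
\caption{The two analyses of Algorithm \ref{alg}.}\label{table}
\end{table}

The tools we use are known, and our contribution is the short proof obtained by combining them. With exact gradients, the descent argument for weak proximal steps is due to \cite{AHHL17,GKS18}. Absorbing a gradient error into both the upper and the lower quadratic bound of a strongly convex function is the idea behind the inexact oracles of Devolder, Glineur and Nesterov \cite{DGN13}; in \cite{GK19} it is absorbed into the upper bound only. Our variance bound is a form of the usual SVRG estimate \cite{JZ13,GK19}. Our induction regards the snapshot as a delayed iterate, and follows the treatment of delayed contractions by Feyzmahdavian, Aytekin and Johansson \cite{FAJ14}.

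Two other analyses are close in spirit. Zhu, Heath and Mitra \cite{ZHM26} analyze the single-loop methods SAG, SAGA and IAG as gradient descent with errors caused by delays, also without using unbiasedness. Babanezhad et al.\ \cite{BAVSKS15} account for the snapshot bias in ordinary SVRG, assuming that the iterates are bounded. Neither work considers weak proximal steps.

\subsection{Organization of this paper}

Section \ref{sec:alg} recalls the algorithm, explains our choice of step-size, and states the results. The complete proof of the main theorem opens Section \ref{sec:analysis}, and nothing after it is needed for that theorem. Sections \ref{sec:finite} and \ref{sec:original} cover finite sums and the numerical constants used in \cite{GK19}. Section \ref{sec:nonsmooth} treats a nonsmooth term $R$.

\section{Algorithm and Results}\label{sec:alg}

Algorithm \ref{alg} is the method of \cite{GK19}, with a constant step-size $\eta$ and a constant inner batch size $k$. Our epoch length $m$ is their $T-1$. The oracle may return any point that satisfies the stated inequality, and its choice may depend on the whole past.

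\begin{algorithm}[H]
\caption{The variance-reduced weak-proximal method of \cite{GK19}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\X_1\in\dom h$, $\eta\in(0,1]$, $\delta\ge0$, positive integers $m$, $k$, $\{k_s\}_{s\ge1}$.
\FOR{$s=1,2,\dots$}
\STATE $\X_{s,0}\gets\X_s$
\STATE $\tilde\nabla_s\gets$ the average of $\nabla g(\X_s)$ over $k_s$ fresh samples $g\sim\mD$
\FOR{$t=0,\dots,m-1$}
\STATE $\hat\nabla_{s,t}\gets\tilde\nabla_s+{}$the average of $\nabla g(\X_{s,t})-\nabla g(\X_s)$ over $k$ fresh samples $g\sim\mD$
\STATE Obtain from the oracle a point $\V$ with $\psi(\V)\le\psi(\X^*)+\delta$, where
\[
\psi(\W):=\Big\|\W-\X_{s,t}+\frac{\hat\nabla_{s,t}+\nabla R(\X_{s,t})}{2\beta\eta}\Big\|^2+\frac{h(\W)}{\beta\eta}
\]
\STATE $\X_{s,t+1}\gets(1-\eta)\X_{s,t}+\eta\V$
\ENDFOR
\STATE $\X_{s+1}\gets\X_{s,m}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We denote the optimality gap, its expectation, the gradient error and the snapshot error by
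\begin{align*}
\Delta(\X)&:=f(\X)-f(\X^*), & u_{s,t}&:=\E[\Delta(\X_{s,t})],\\
\err_{s,t}&:=\hat\nabla_{s,t}-\nabla G(\X_{s,t}), & \bias_s&:=\tilde\nabla_s-\nabla G(\X_s).
\end{align*}

\subsection{The importance of leaving some strong convexity unused}\label{sec:bias}

Given the past, the mean of $\err_{s,t}$ is $\bias_s$ rather than zero. Moreover, $\X_{s,t}$ depends on $\bias_s$ once $t\ge1$. Hence the term $\langle\err_{s,t},\X^*-\X_{s,t}\rangle$, which arises when $\V$ is compared with $\X^*$, need not vanish in expectation. Lemma 1 of \cite{GK19} drops this term, and asserts for $\delta=0$ and $\eta\le\frac{\alpha}{2\beta}$ that
\begin{equation}\label{eq:false}
u_{s,t+1}\le(1-\eta)u_{s,t}+\frac{1}{2\beta}\E\|\err_{s,t}\|^2 .
\end{equation}
This can fail. On the real line, let $g(x)=x^2/2+\xi x$ with $\xi$ a uniform random sign, let $R=0$, and let $h$ be the indicator of $[-2,2]$. Then $\alpha=\beta=1$ and $x^*=0$. Take $\eta=1/2$ and $k_1=1$, and start at $0$. Throughout the first epoch the gradient error is one fixed sign $b$, and $\psi(w)=(w+b)^2+2h(w)$. The oracle may therefore always return $-2b$. The iterates are then $0,-b,-3b/2$, and \eqref{eq:false} with $t=1$ reads $9/8\le3/4$.

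We avoid the issue by taking $\eta=\frac{\alpha}{3\beta}$ in place of $\frac{\alpha}{2\beta}$. Three quadratic terms appear in a step. Smoothness requires the coefficient $\beta\eta/2=\alpha/6$, the oracle works with $\beta\eta=\alpha/3$, and strong convexity provides $\alpha/2$. Each of the two gaps of $\alpha/6$ absorbs one inner product with the gradient error. Only the size of the error then matters, and its mean and its correlation with the iterates play no role.

\subsection{Outline of main results}

The next two statements are Theorems 1 and 2 of \cite{GK19}. We keep the conventions of that paper: a bound $C_0\ge\Delta(\X_1)$, $C_0>0$, is given and is suppressed inside logarithms, and the gradient counts ignore the rounding of batch sizes. Remark \ref{rem:round} accounts for the rounding.

\begin{theorem}[stochastic setting]\label{thm:stoch}
Under Assumption \ref{ass}, Algorithm \ref{alg} with explicit parameters finds a point $\X$ with $\E[f(\X)]-f(\X^*)\le\varepsilon$ using $O(\ln\frac1\varepsilon)$ epochs, $O(\frac\beta\alpha\ln\frac1\varepsilon)$ calls to the weak proximal oracle, and
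\[
O\left(\frac{\sigma^2}{\alpha\varepsilon}+\frac{\beta_G^2\beta}{\alpha^3}\ln\frac1\varepsilon\right)
\]
stochastic gradients.
\end{theorem}

\begin{theorem}[finite-sum setting]\label{thm:finite}
Suppose in addition that $\mD$ is uniform over $n$ given functions, and use the exact snapshot gradient $\tilde\nabla_s=\nabla G(\X_s)$ in Algorithm \ref{alg}. Then the same bounds on epochs and oracle calls hold, and the number of component gradients evaluated is
\[
O\left(\left(n+\frac{\beta_G^2\beta}{\alpha^3}\right)\ln\frac1\varepsilon\right).
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

It costs nothing to let the oracle compete with an arbitrary fixed point $\Z\in\dom h$, so we assume only that
\begin{equation}\label{eq:oracle}
\psi(\V)\le\psi(\Z)+\delta
\end{equation}
at every iteration. Until Section \ref{sec:nonsmooth} the reader may take $\Z=\X^*$.

\begin{lemma}[deterministic decrease]\label{lem:step}
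If $\eta=\frac{\alpha}{3\beta}$, then for every outcome of the samples,
\[
\Delta(\X_{s,t+1})\le(1-\eta)\Delta(\X_{s,t})+\eta\left(\Delta(\Z)+\frac{\alpha\delta}{3}+\frac3\alpha\|\err_{s,t}\|^2\right).
\]
\end{lemma}

\begin{proof}
Write $\X=\X_{s,t}$ and $\err=\err_{s,t}$, and put
\begin{align*}
\ell(\W)&:=\phi(\X)+\langle\nabla\phi(\X),\W-\X\rangle+h(\W),\\
q(\W)&:=\ell(\W)+\langle\err,\W-\X\rangle+\beta\eta\|\W-\X\|^2 .
\end{align*}
Expanding the square in $\psi$ shows that $q-\beta\eta\psi$ is constant. Since $\phi$ is $\beta$-smooth and $h$ is convex,
\begin{equation}\label{eq:smooth}
f(\X_{s,t+1})\le(1-\eta)f(\X)+\eta\Big(\ell(\V)+\frac{\beta\eta}{2}\|\V-\X\|^2\Big).
\end{equation}
Here $\beta\eta=\alpha/3$. Young's inequality gives $|\langle\err,\W-\X\rangle|\le\frac\alpha6\|\W-\X\|^2+r$ with $r:=\frac{3}{2\alpha}\|\err\|^2$. Applying it at $\V$, then \eqref{eq:oracle}, and then applying it at $\Z$, we get
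\[
\ell(\V)+\frac\alpha6\|\V-\X\|^2\le q(\V)+r\le q(\Z)+r+\frac{\alpha\delta}3
\le\ell(\Z)+\frac\alpha2\|\Z-\X\|^2+2r+\frac{\alpha\delta}3 .
\]
By strong convexity, $\ell(\Z)+\frac\alpha2\|\Z-\X\|^2\le f(\Z)$. Substitute into \eqref{eq:smooth} and subtract $f(\X^*)$.
\end{proof}

\begin{lemma}[gradient error]\label{lem:var}
For any choice of the parameters,
\[
\E\|\err_{s,t}\|^2\le\frac{\sigma^2}{k_s}+\frac{4\beta_G^2}{\alpha k}\,(u_{s,t}+u_{s,0}).
\]
\end{lemma}

\begin{proof}
Write $\X=\X_{s,t}$ and $\Y=\X_s$. Given everything that precedes its $k$ fresh samples, $\err_{s,t}$ has mean $\bias_s$. Up to a shift, it is an average of $k$ independent vectors $\nabla g(\X)-\nabla g(\Y)$, each of norm at most $\beta_G\|\X-\Y\|$. Hence
\[
\E\|\err_{s,t}\|^2\le\E\|\bias_s\|^2+\frac{\beta_G^2}{k}\,\E\|\X-\Y\|^2 .
\]
Given $\Y$, the vector $\bias_s$ is an average of $k_s$ independent centered vectors of variance at most $\sigma^2$, so $\E\|\bias_s\|^2\le\sigma^2/k_s$. The last term is bounded by strong convexity at the midpoint:
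\[
0\le\Delta\Big(\frac{\X+\Y}2\Big)\le\frac{\Delta(\X)+\Delta(\Y)}2-\frac\alpha8\|\X-\Y\|^2 .\qedhere
\]
\end{proof}

We now compare all iterates with one sequence, whose geometric part halves every $m$ steps. The snapshot is at most $m$ steps old, so its age costs only a factor of two.

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass}, run Algorithm \ref{alg} with an oracle satisfying \eqref{eq:oracle} and with
\begin{equation}\label{eq:params}
\eta=\frac{\alpha}{3\beta},\qquad m\ge\frac{5\beta}{\alpha},\qquad k\ge\frac{144\beta_G^2}{\alpha^2},\qquad k_s\ge\frac{12\sigma^2}{\alpha C_0}\,2^s .
\end{equation}
Let $D:=2\Delta(\Z)+\frac23\alpha\delta$. Then for all $s\ge1$ and $0\le t\le m$,
\[
u_{s,t}\le B_{s,t}:=C_0\,2^{1-s-t/m}+D .
\]
\end{theorem}

\begin{proof}
We use induction on the iterates in the order in which they are produced. The pairs $(s,m)$ and $(s+1,0)$ name the same iterate and the same bound, and $u_{1,0}\le C_0$. Suppose that the claim holds up to $(s,t)$, where $t<m$, and write $B=B_{s,t}$. Then $u_{s,t}\le B$, $u_{s,0}\le 2B$ and $C_02^{-s}\le B$. Lemma \ref{lem:var} therefore gives
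\[
\frac3\alpha\,\E\|\err_{s,t}\|^2\le\frac{3\sigma^2}{\alpha k_s}+\frac{36\beta_G^2}{\alpha^2k}\,B\le\frac B4+\frac B4 .
\]
Taking expectations in Lemma \ref{lem:step},
\[
u_{s,t+1}\le(1-\eta)B+\eta\,\frac{D+B}2=\Big(1-\frac\eta2\Big)(B-D)+D\le B_{s,t+1},
\]
where the last step holds because $(1-\eta/2)^m\le e^{-5/6}<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
If $\varepsilon\ge C_0$, return $\X_1$. Otherwise take $\Z=\X^*$, any $\delta\le\frac{3\varepsilon}{4\alpha}$, and the smallest parameters allowed by \eqref{eq:params}. After $S=\lceil\log_2(2C_0/\varepsilon)\rceil$ epochs, Theorem \ref{thm:rate} gives $u_{S,m}\le C_02^{-S}+\varepsilon/2\le\varepsilon$. The oracle has been called $mS=O(\frac\beta\alpha S)$ times. Since $2^S\le4C_0/\varepsilon$, the number of stochastic gradients is
\[
\sum_{s=1}^Sk_s+2kmS=O\left(\frac{\sigma^2}{\alpha\varepsilon}+\frac{\beta_G^2\beta}{\alpha^3}\,S\right).\qedhere
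\]
\end{proof}

\begin{remark}[rounding]\label{rem:round}
Here, as for the parameters of \cite{GK19}, rounding up to positive integers adds at most one sample to each batch. For the snapshots this is one sample per epoch. For the inner batches it changes only the constant in the bound, unless $288\beta_G^2\le\alpha^2$. In that case the inner batches can be omitted: double each $k_s$ and set $\hat\nabla_{s,t}=\tilde\nabla_s$. Then $\|\err_{s,t}\|^2\le2\|\bias_s\|^2+\frac{\alpha^2}{144}\|\X_{s,t}-\X_s\|^2$, which yields the same bound on $\E\|\err_{s,t}\|^2$ as was used in the induction.
\end{remark}

\subsection{Finite-sum setting}\label{sec:finite}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Now $\bias_s=0$, so the term $\sigma^2/k_s$ is absent from Lemma \ref{lem:var}, and Theorem \ref{thm:rate} holds with no condition on $k_s$. The same $S$ epochs suffice, and each evaluates $n+2km$ gradients.
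\end{proof}

\subsection{The original parameters}\label{sec:original}

The one constant in \eqref{eq:params} that requires more work than its counterpart in \cite{GK19} is the $144$, which replaces $32$. This does not affect Theorems \ref{thm:stoch} and \ref{thm:finite}. However, since \eqref{eq:false} fails, one may ask whether the guarantees stated for the original parameters \cite[Theorems 3 and 4]{GK19} are true. They are, even with $\alpha\delta$ in place of $\frac87\alpha\delta$.

\begin{theorem}\label{thm:original}
Under Assumption \ref{ass}, run Algorithm \ref{alg} with $\eta=\frac{\alpha}{2\beta}$, $m\ge\frac{8\beta}{3\alpha}\ln8$, $k\ge\frac{32\beta_G^2}{\alpha^2}$ and $k_s\ge\frac{32\sigma^2}{\alpha C_0}2^{s-1}$. Then $u_{s,0}\le C_0\rho^{s-1}+\alpha\delta$ for all $s\ge1$, with $\rho=\frac12$. With exact snapshot gradients the same holds with $\rho=\frac5{12}$.
\end{theorem}

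\begin{proof}
Use the notation of Lemma \ref{lem:step} and its proof. Inequality \eqref{eq:smooth} still holds. As $\beta\eta=\alpha/2$, the chain that follows it becomes
\[
\ell(\V)+\frac\alpha4\|\V-\X\|^2\le q(\V)+\frac{\|\err\|^2}\alpha\le f(\X^*)+\langle\err,\X^*-\X\rangle+\frac{\|\err\|^2}\alpha+\frac{\alpha\delta}2 .
\]
Given the past, the inner product has mean
\[
\langle\bias_s,\X^*-\X\rangle\le\frac4\alpha\|\bias_s\|^2+\frac\alpha{16}\|\X-\X^*\|^2\le\frac4\alpha\|\bias_s\|^2+\frac{\Delta(\X)}8,
\]
where the last step uses the strong convexity of $f$. Let $c=C_0\rho^{s-1}$, and suppose inductively that $u_{s,0}\le c+\alpha\delta$. Together with Lemma \ref{lem:var}, we obtain
\begin{align*}
u_{s,t+1}&\le\Big(1-\frac{3\eta}4\Big)u_{s,t}+\eta\Big(\frac{u_{s,0}}8+\frac{5\sigma^2}{\alpha k_s}+\frac{\alpha\delta}2\Big)\\
&\le\Big(1-\frac{3\eta}4\Big)u_{s,t}+\frac{3\eta}4(\theta c+\alpha\delta),
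\end{align*}
with $\theta=\frac38$. For exact snapshots the $\sigma^2$ term is absent, and we may take $\theta=\frac16$. Subtract $\theta c+\alpha\delta$ from both sides and iterate. Since $(1-3\eta/4)^m\le\frac18$, this gives $u_{s+1,0}\le(\theta+\frac18)c+\alpha\delta\le\rho c+\alpha\delta$.
\end{proof}

\section{Applications to Non-smooth Problems}\label{sec:nonsmooth}

Suppose now that $R$ in \eqref{eq:model} is convex but not smooth. Following \cite{BT12,GK19}, replace it by a smooth convex function $R_\mu$ with $R-\gamma_1\mu\le R_\mu\le R+\gamma_2\mu$ on $\dom h$. Put $\gamma:=\gamma_1+\gamma_2$ and $f_\mu:=G+R_\mu+h$. As noted in \cite{GK19}, the minimizer of $f_\mu$ may have high rank, so the oracle should still compete with the minimizer $\X^*$ of $f$. This is the purpose of the point $\Z$ in \eqref{eq:oracle}.

\begin{corollary}
Suppose that $G,R_\mu,h$ satisfy Assumption \ref{ass}, and that $C_0\ge f_\mu(\X_1)-\min f_\mu$. Run Algorithm \ref{alg} on $f_\mu$ with the parameters \eqref{eq:params} and an oracle satisfying \eqref{eq:oracle} for $\Z=\X^*$. Then for all $s\ge1$,
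\[
\E[f(\X_s)]-f(\X^*)\le C_0\,2^{1-s}+\tfrac23\alpha\delta+3\gamma\mu .
\]
\end{corollary}

\begin{proof}
On $\dom h$, the gaps $f-\min f$ and $f_\mu-\min f_\mu$ differ by at most $\gamma\mu$. Hence Theorem \ref{thm:rate} applies to $f_\mu$ with $D\le2\gamma\mu+\frac23\alpha\delta$, and passing back to $f$ adds at most $\gamma\mu$.
\end{proof}

In particular, if $\gamma\mu\le\varepsilon/12$ and $\alpha\delta\le3\varepsilon/8$, then the three bounds of Theorem \ref{thm:stoch} hold for the nonsmooth problem, with $\beta_R$ the smoothness parameter of $R_\mu$.

\end{document}
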